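# Rank facets of the bipartite induced subgraph polytope with planar support of maximum degree three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the polytope $P(G)$ spanned by the node sets that induce bipartite subgraphs of a graph $G$. Fouilhoux and Mahjoub determined when the inequality of an induced path-cycle, a special planar graph of maximum degree three, defines a facet of $P(G)$. They assumed degree and planarity conditions on the neighbourhood of the path-cycle. We give necessary and sufficient conditions for the rank inequality of *any* induced planar subgraph of maximum degree at most three to be facet defining, with no assumption on the rest of $G$. The conditions concern the perfect matchings of the odd faces. They can be tested in polynomial time when $G$ is planar, and for arbitrary $G$ in the case of the path-cycle inequalities. We also give, for arbitrary $G$, a relaxation of $P(G)$ that satisfies all these rank inequalities and can be separated in polynomial time.

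Keywords: Bipartite induced subgraph; Polytope; Rank facet; Bicritical graph; $T$-join; Separation algorithm

## 1. Introduction

Consider a graph $G=(V,E)$ with a weight on each node. The bipartite induced subgraph problem asks for a node set of maximum weight that induces a bipartite subgraph. Choi, Nakajima and Rim [5] studied it in connection with via minimization in circuit design. They proved it NP-hard in graphs of maximum degree three and in planar graphs of maximum degree four. For planar graphs of maximum degree three they solved the unweighted problem in polynomial time, and Baïou and Barahona [1] solved the weighted one.

Write $x^B$ for the incidence vector of $B\subseteq V$ and $G[B]$ for the subgraph induced by $B$. The polytope of the problem is
$$P(G)=\operatorname{conv}\{x^B \mid B\subseteq V,\ G[B]\text{ is bipartite}\}.$$
A *transversal* of a graph $H$ is a node set whose deletion leaves a bipartite graph, and $\tau(H)$ is the minimum size of a transversal. For $W\subseteq V$ and $H=G[W]$, the *rank inequality*
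$$x(W)\le |W|-\tau(H) \tag{1}$$
is valid for $P(G)$. We call $H$ its *support*.

Barahona and Mahjoub [3] found rank facets of $P(G)$, among them those given by odd holes and cliques, and several lifting methods. Fouilhoux and Mahjoub [7] introduced the wheel and the path-cycle inequalities. The latter are the rank inequalities of a family of plane graphs of maximum degree three whose faces are all odd. They define facets of $P(H)$ [7, Theorem 2.6]. The question for $P(G)$ is settled in [7, Theorem 2.7] under two assumptions: $W$ and its neighbours induce a graph of maximum degree three, and the neighbours of each outside node lie on one face of $H$. For their separation, [7] gives a heuristic.

Our main result, Theorem 2.7, drops both assumptions and replaces path-cycles by all planar graphs of maximum degree at most three. It thus determines every rank facet with such a support, in every graph $G$. If $|W|\ge2$, such a facet always reads $x(W)\le |W|-f/2$, where $f$ is the number of odd faces of $H$, although $H$ may also have even faces.

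Related questions have been studied for edge deletion in signed graphs. Cappello, Naserasr, Steffen and Wang [4] conjectured that an indecomposable critically $k$-frustrated plane signed graph has exactly $2k$ faces, all negative. This was recently proved by Zhiqian Wang [15]. That theorem assumes that every edge is critical, which fails for some of our facets (Example 2). Our Lemma 2.3 uses the tree argument of [15], with two consequences of the facet property in place of the hypotheses made there.

Section 2 contains the characterization. Section 3 treats its recognition, recovers the results of [7] on path-cycles, and gives examples. Section 4 deals with separation. We end the present section with notation and two known theorems.

Graphs are finite and simple, except that plane duals and their subgraphs may have parallel edges, as may the auxiliary graph of Lemma 2.3. Graphs without edges count as bipartite. We write $\delta(X)$ for the set of edges leaving $X$, $N(u)$ for the set of neighbours of $u$, and $d(X)=\sum_{v\in X}d(v)$. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. A graph with at least one edge is *bicritical* if the deletion of any two distinct nodes leaves a graph with a perfect matching. Every edge of a bicritical graph lies in a perfect matching.

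**Theorem A** (Seymour [12]; for this form see [15, Lemma 4.4]). *Let $T$ be a node set of even size in a connected graph, possibly with parallel edges, and let $k\ge1$ be the minimum size of a $T$-join. There are node sets $X_1,\dots,X_{2k}$, not necessarily distinct and pairwise nested or disjoint, such that each $|X_i\cap T|$ is odd and no edge lies in more than two of the cuts $\delta(X_i)$.*

**Theorem B** (Edmonds, Lovász and Pulleyblank [6]). *The perfect matching polytope of a 3-connected bicritical graph with $n\ge4$ nodes and $m$ edges has dimension $m-n$.*

## 2. Rank facets of $P(G)$

In this section and the next, $|W|\ge2$ and $H=G[W]$ is planar with maximum degree at most three. We fix an arbitrary plane embedding of $H$ and put $\tau=\tau(H)$. We call $H$ *facet inducing* if (1) defines a facet of $P(H)$.

Let $\Lambda$ be the space of vectors $d\in\mathbb R^W$ such that $d(S)$ is the same for all minimum transversals $S$ of $H$. The polytope $P(H)$ is full-dimensional, and the face defined by (1) has dimension $|W|-\dim\Lambda$. Hence $H$ is facet inducing if and only if $\Lambda$ contains only the constant vectors.

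A *colouring* is any assignment of two colours to the nodes. An edge is *bad* if its endnodes have the same colour. The set of bad edges of a colouring of $H$ is a *join*, and an edge is *critical* if it belongs to a join of minimum size. The next lemma is a precise form of the known equivalence between node and edge deletion in maximum degree three [5, 13].

**Lemma 2.1.** *Minimum joins are matchings of $H$ with $\tau$ edges. Choosing one endnode of each edge of a minimum join gives a minimum transversal. Conversely, let $S$ be a minimum transversal. Every colouring of $H-S$ without bad edges extends to a colouring of $H$ whose bad edges form a minimum join, and $S$ consists of exactly one endnode of each of these edges.*

**Proof.** A node set meeting all edges of a join is a transversal. So a join has at least $\tau$ edges, and a join with exactly $\tau$ edges is a matching.

Given $S$ and the colouring of $H-S$, colour the nodes of $S$ one at a time. Each has at most three coloured neighbours, so it can be coloured so as to create at most one bad edge. The resulting join has at most $\tau$ edges. It is therefore a minimum join, and each node of $S$ created exactly one of its edges. As these edges form a matching, none of them has two endnodes in $S$. ∎

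Lemma 2.1 gives the following description of $\Lambda$.

> $(\ast)$ A vector $d$ is in $\Lambda$ if and only if $d(u)=d(v)$ for every critical edge $uv$ and, with this common value as the weight of $uv$, all minimum joins have the same weight.

**Lemma 2.2.** *Suppose that $H$ is facet inducing. Then:*

(i) *Every node is an endnode of a critical edge.*

(ii) *$H$ is 2-connected.*

(iii) *Let $D$ be a nonempty set of critical edges, none of which shares an endnode with a critical edge outside $D$. If $|J\cap D|$ is the same for all minimum joins $J$, then $D$ contains all critical edges.*

**Proof.** (i) If $v$ is on no critical edge, then $x^{\{v\}}$ is a nonconstant vector of $\Lambda$.

(ii) Suppose $W$ splits into nonempty sets $W_1,W_2$ with at most one edge between them. Every cycle lies in $W_1$ or in $W_2$, so every minimum transversal has $\tau(H[W_1])$ nodes in $W_1$. Then $x^{W_1}\in\Lambda$, a contradiction. Thus $H$ is connected and has no bridge. A cutnode would then have degree at least four.

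(iii) By $(\ast)$, the incidence vector of the set of endnodes of $D$ is in $\Lambda$. It vanishes at the endnodes of any critical edge outside $D$, so there is no such edge. ∎

Assume now that $H$ is 2-connected, so that its faces are bounded by cycles. Let $H^*$ be the plane dual, whose edges we identify with those of $H$. Each edge thus has two *endnodes* in $H$ and two *faces* in $H^*$. The edges at a node of degree two are parallel in $H^*$, and those at a node of degree three form a triangle of $H^*$.

Let $T$ be the set of faces of odd length, including the exterior face if it is odd. An edge set is a cut of $H$ if and only if it has an even number of edges on every face. Hence the joins are the $T$-joins of $H^*$, as observed by Hadlock [9]. We define the *odd-face graph* of $H$ as
$$K=H^*[T].$$
Its edges are the edges of $H$ that separate two odd faces. A $T$-join has at least $|T|/2$ edges, with equality if and only if it is a perfect matching of $K$.

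**Lemma 2.3.** *If $H$ is facet inducing, then $\tau=|T|/2$ and the minimum joins are the perfect matchings of $K$.*

**Proof.** By Lemma 2.2, $H$ is 2-connected and $\tau\ge1$.

**Claim 1.** *The critical edges form a connected subgraph of $H^*$.*

*Proof.* Let $D$ be the edge set of a component of this subgraph. Two edges with a common endnode have a common face, so no edge of $D$ shares an endnode with a critical edge outside $D$. If $J$ and $J'$ are minimum joins, then $(J\setminus D)\cup(J'\cap D)$ is a $T$-join. Therefore $|J'\cap D|\ge|J\cap D|$, and equality holds by symmetry. Now apply Lemma 2.2(iii). ∎

Take sets $X_1,\dots,X_{2\tau}$ as in Theorem A for $H^*$ and $T$. A minimum join $J$ meets each of the $2\tau$ cuts $\delta(X_i)$, and each of its $\tau$ edges is in at most two of them. So each cut contains exactly one edge of $J$, and each critical edge lies in exactly two cuts.

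Define a graph $\Omega$ on $\{1,\dots,2\tau\}$ by letting each critical edge join the indices of the two cuts that contain it. Every minimum join is a perfect matching of $\Omega$.

**Claim 2.** *$\Omega$ is connected.*

*Proof.* Let $e,f$ be critical edges with a common endnode $v$. The edges at $v$ form a cycle of $H^*$, so each cut contains an even number of them. If no $\delta(X_i)$ contained both $e$ and $f$, then a third edge at $v$ would lie in four of the cuts, which is impossible. Hence $e$ and $f$ belong to the same component of $\Omega$.

A component with $s$ nodes contains $s/2$ edges of every minimum join. The claim follows from Lemma 2.2(iii). ∎

We finish with the tree argument of [15, Section 4.3]. Number the sets by nondecreasing size and put $X_{2\tau+1}=V(H^*)$. Let $R$ be the tree on $\{1,\dots,2\tau+1\}$ in which the parent of $i$ is the smallest $j>i$ with $X_i\subseteq X_j$. For a face $a$, let $\psi(a)$ be the smallest $j$ with $a\in X_j$. Then $a\in X_i$ if and only if $\psi(a)$ is $i$ or a descendant of $i$. Consequently, an edge with faces $a,b$ lies in $\delta(X_i)$ if and only if the path of $R$ between $\psi(a)$ and $\psi(b)$ uses the edge from $i$ to its parent.

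Each critical edge thus corresponds to a path of length two in $R$. By Claim 1, the ends of all these paths are in the same class of the bipartition of $R$, so their middle nodes are in the other class. Two such paths with a common edge therefore have the same middle node. By Claim 2, all the paths have the same middle node. They cover all edges of $R$, so $R$ is a star with $2\tau$ leaves.

For each leaf $\ell$, the set $\psi^{-1}(\ell)$ is one of the $X_i$ or its complement. As $|T|$ is even, this set meets $T$. These $2\tau$ sets are disjoint, so $|T|\ge2\tau$. Since a $T$-join has at least $|T|/2$ edges, the lemma follows. ∎

**Lemma 2.4.** *If $H$ is facet inducing, then $K$ is bicritical.*

**Proof.** By Lemma 2.3, $K$ has a nonempty perfect matching. Suppose that $K-a-b$ has no perfect matching for some distinct $a,b\in T$. By Tutte's theorem and parity, there is a set $Y\supseteq\{a,b\}$ such that $K-Y$ has at least $|Y|$ odd components. Every perfect matching of $K$ then matches $Y$ one-to-one with these components. In particular, no critical edge has both faces in $Y$.

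Let $L$ be the node set of one odd component, and let $D$ be the set of critical edges with a face in $L$. Every minimum join has $(|L|+1)/2$ edges in $D$. Some critical edge is outside $D$, because there is a second odd component.

By Lemma 2.2(iii), an edge $e\in D$ and a critical edge $f\notin D$ have a common endnode $v$. They are not parallel in $H^*$, so $v$ has degree three and its three faces form a triangle of $K$. One of these faces is in $L$. The other two are the faces of $f$. They are adjacent to $L$ and outside $L$, so both are in $Y$, a contradiction. ∎

Bicriticality alone is not sufficient. To state the missing condition we use the standard decomposition of bicritical graphs [6, 11].

Let $\Gamma$ be a simple bicritical graph with at least four nodes, some of whose triangles are *marked*. For distinct nodes $a,b$, all components of $\Gamma-a-b$ are even. Hence $\Gamma$ is 2-connected: if $\Gamma-a$ were disconnected, a component of it would be both even (take $b$ outside it) and odd (take $b$ inside it).

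If $\Gamma$ is 3-connected, it is called a *brick*. Otherwise there are nodes $a,b$ and a partition of the other nodes into nonempty even sets $L_1,L_2$ with no edge between them. We then *split* $\Gamma$ into $\Gamma_1$ and $\Gamma_2$, where $\Gamma_i$ is $\Gamma[L_i\cup\{a,b\}]$ with the edge $ab$ added if it is absent. Each marked triangle lies in exactly one $\Gamma_i$ and stays marked there. No other triangle is marked.

Both pieces are bicritical. Indeed, for distinct nodes $s,t$ of $\Gamma_1$, a perfect matching of $\Gamma-s-t$ has zero or two edges leaving $L_2$. Deleting its edges that meet $L_2$, and adding $ab$ in the second case, gives a perfect matching of $\Gamma_1-s-t$. The same holds for $\Gamma_2$.

Splitting repeatedly, in any order, produces a list of bricks, which we call the *bricks of $\Gamma$*. For a graph with two nodes the list is empty. For a brick $\Gamma'$, let $\kappa(\Gamma')$ be the number of components of its spanning subgraph formed by the edges of its marked triangles. Isolated nodes count as components.

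Let $Z(\Gamma)$ be the space of edge weightings that are constant on each marked triangle and give the same weight to all perfect matchings.

**Lemma 2.5.** *For a simple bicritical graph $\Gamma$ with marked triangles,*
$$\dim Z(\Gamma)=1+\sum_{\Gamma'}\bigl(\kappa(\Gamma')-1\bigr),$$
*where $\Gamma'$ runs over the bricks of $\Gamma$.*

**Proof.** This is clear if $\Gamma$ has two nodes. Otherwise we use induction on the number of nodes.

*Case 1: $\Gamma$ is a brick.* By Theorem B, the weightings that are constant on the perfect matchings form a space of dimension $|V(\Gamma)|$. This space contains every weighting $z(ab)=\pi(a)+\pi(b)$ with $\pi\in\mathbb R^{V(\Gamma)}$. The map $\pi\mapsto z$ is injective because $\Gamma$ is connected and, being bicritical with at least four nodes, not bipartite. So the map is onto that space. Moreover, $z$ is constant on a triangle if and only if $\pi$ is constant on its nodes. Hence $\dim Z(\Gamma)=\kappa(\Gamma)$.

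*Case 2: $\Gamma$ is split at $a,b$.* Put $\Gamma_i^0=\Gamma[L_i\cup\{a,b\}]$. As $L_1$ and $L_2$ are even, the perfect matchings of $\Gamma$ are the unions of a perfect matching of $\Gamma[L_i]$ and one of $\Gamma^0_{3-i}$, for $i=1,2$. All four graphs have perfect matchings. For $\Gamma[L_i]$ this follows from bicriticality. For $\Gamma_i^0$, extend an edge from $a$ to $L_i$ to a perfect matching of $\Gamma$.

Let $z\in Z(\Gamma)$. All perfect matchings of $\Gamma[L_i]$ then have the same weight $\alpha_i$, and all those of $\Gamma_i^0$ have the same weight $\beta_i$. Furthermore $\alpha_1+\beta_2=\alpha_2+\beta_1$. Give $ab$ the weight $\beta_1-\alpha_1=\beta_2-\alpha_2$, which equals $z(ab)$ if $ab$ is an edge of $\Gamma$. We obtain $z_1\in Z(\Gamma_1)$ and $z_2\in Z(\Gamma_2)$ with $z_1(ab)=z_2(ab)$.

Conversely, take any such pair, and let $\beta_i$ be the $z_i$-weight of the perfect matchings of $\Gamma_i$. The combined weighting gives every perfect matching of $\Gamma$ the weight $\beta_1+\beta_2-z_1(ab)$. The two constructions are linear and inverse to each other.

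The equation $z_1(ab)=z_2(ab)$ is nontrivial, since both spaces contain the constant weightings. Thus $\dim Z(\Gamma)=\dim Z(\Gamma_1)+\dim Z(\Gamma_2)-1$, and the formula follows. ∎

Let $\bar K$ be obtained from $K$ by merging parallel edges. We mark a triangle of $\bar K$ when its three faces meet at a node of $H$. We can now list the facet inducing graphs.

**Theorem 2.6.** *Let $H$ be a plane graph with at least two nodes and maximum degree at most three. Then $H$ is facet inducing if and only if*

(a) *$H$ is 2-connected and each of its nodes is an endnode of an edge separating two odd faces,*

(b) *$K$ is bicritical,*

(c) *$\kappa(\Gamma)=1$ for every brick $\Gamma$ of $\bar K$.*

*If* (a) *and* (b) *hold, then $\tau=|T|/2$, the minimum joins are the perfect matchings of $K$, and* (1) *defines a face of $P(H)$ of dimension $|W|-1-\sum_\Gamma(\kappa(\Gamma)-1)$.*

**Proof.** Conditions (a) and (b) are necessary by Lemmas 2.2–2.4. Assume that they hold. Every edge of $K$ lies in a perfect matching of $K$. So the minimum joins are these perfect matchings, and the critical edges are the edges of $K$. By Lemma 2.5, it remains to show that $\Lambda$ is isomorphic to $Z(\bar K)$.

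By $(\ast)$, a vector $d\in\Lambda$ gives a weighting of $K$ that is constant on the perfect matchings. Parallel edges get equal weights, since one can replace the other in a perfect matching. The three edges at a node $v$ lying on three odd faces all get the weight $d(v)$. We thus obtain an element of $Z(\bar K)$.

Conversely, given $z\in Z(\bar K)$, let $d(v)$ be the weight of any edge of $K$ with endnode $v$. Such an edge exists by (a). The choice does not matter, because two such edges are parallel or lie in a marked triangle. By $(\ast)$, $d\in\Lambda$. These two linear maps are inverse to each other. ∎

We turn to the nodes outside $W$. Suppose that (a) and (b) hold, and let $M$ be a perfect matching of $K$. Then $M$ is the set of bad edges of a colouring of $H$. As $H$ is connected, this colouring is unique up to exchanging the colours. We call its two colour classes the *sides* of $M$.

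A node $u\in V\setminus W$ is *admissible* if there are a perfect matching $M$ of $K$ and a side $A$ of $M$ such that every node of $N(u)\cap A$ is an endnode of an edge of $M$, and no edge of $M$ has both endnodes in $N(u)\cap A$.

**Theorem 2.7.** *Let $G=(V,E)$ be any graph. Let $W\subseteq V$, $|W|\ge2$, induce a planar graph $H$ of maximum degree at most three. Then* (1) *defines a facet of $P(G)$ if and only if $H$ satisfies* (a)–(c) *and*

(d) *every node of $V\setminus W$ is admissible.*

*In that case* (1) *reads $x(W)\le|W|-|T|/2$.*

**Proof.** Say that $u\notin W$ is *free* if $G[(W\setminus S)\cup\{u\}]$ is bipartite for some minimum transversal $S$ of $H$. We first show that (1) defines a facet of $P(G)$ if and only if $H$ is facet inducing and all outside nodes are free.

Suppose that (1) defines a facet. Its projection on $\mathbb R^W$ is the face of $P(H)$ defined by (1), and has dimension at least $|V|-1-|V\setminus W|=|W|-1$. So $H$ is facet inducing. If $u$ were not free, the facet would also lie in the hyperplane $x(u)=0$, which is impossible.

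Conversely, take $|W|$ affinely independent points in the facet of $P(H)$, extended by zeros. Add one vector $x^{(W\setminus S)\cup\{u\}}$ for each outside node $u$, with $S$ as in the definition of a free node. These $|V|$ points of $P(G)$ are affinely independent and satisfy (1) with equality.

By Theorem 2.6, it remains to show that, under (a) and (b), a node is free if and only if it is admissible.

($\Leftarrow$) Let $M$ and $A$ show that $u$ is admissible. As $M$ is a matching of $H$, we can choose one endnode of each of its edges so that the resulting minimum transversal $S$ contains $N(u)\cap A$. Give $u$ the colour of $A$. Then $G[(W\setminus S)\cup\{u\}]$ has no bad edge.

($\Rightarrow$) Take a colouring of $G[(W\setminus S)\cup\{u\}]$ without bad edges, and extend its restriction to $H-S$ as in Lemma 2.1. The bad edges of $H$ form a perfect matching $M$ of $K$. Let $A$ be the side having the colour of $u$. Then $N(u)\cap A\subseteq S$. Since $S$ consists of exactly one endnode of each edge of $M$, the node $u$ is admissible. ∎

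## 3. Recognition of facets

Conditions (a)–(c) can be checked in polynomial time, using a matching algorithm and a search for two-node cutsets. They simplify when there is no even face.

**Corollary 3.1.** *If $H$ is 2-connected and all its faces are odd, then $H$ is facet inducing if and only if its dual is bicritical.*

**Proof.** Necessity is Lemma 2.4. If $K=H^*$ is bicritical, every edge of $H$ is critical. As $H$ is connected, $(\ast)$ shows that every vector of $\Lambda$ is constant. ∎

We now examine condition (d).

### 3.1. Neighbours on few faces

**Theorem 3.2.** *Fix $k$ and assume* (a) *and* (b). *If $N(u)\cap W$ is contained in the boundaries of at most $k$ faces of $H$, then admissibility of $u$ can be tested in polynomial time.*

**Proof.** Find such faces $C_1,\dots,C_k$ by enumeration. Fix a node $r_i$ on $C_i$ and a path $Q_i$ of $H$ from $r_1$ to $r_i$. We look for $M$ and $A$ as in the definition of admissibility.

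A perfect matching of $K$ has exactly one edge on each odd face and none on an even face. So there are polynomially many possibilities for the set $M_0$ of edges of $M$ on $C_1,\dots,C_k$, together with the set of indices $i$ such that $r_i\in A$. We try them all. Each consistent choice determines $A$ on every $C_i$, and hence determines $N(u)\cap A$.

A node of $N(u)\cap A$ that is not covered by $M_0$ has two edges on some $C_i$, neither of them in $M$. Its third edge must therefore be in $M$. Let $M_1$ consist of $M_0$ and these third edges. Discard the choice if a required third edge does not exist, if $M_1$ is not a matching of $K$, or if an edge of $M_1$ has both endnodes in $N(u)\cap A$.

It remains to decide whether $M_1$ extends to a perfect matching $M=M_1\cup M'$ that puts the $r_i$ on the chosen sides. The nodes $r_1$ and $r_i$ are on the same side if and only if $|Q_i\setminus M|$ is even. So we must meet conditions $|M'\cap Q_i|\equiv\varepsilon_i \pmod 2$ for $i=2,\dots,k$, with known $\varepsilon_i$. The number of suitable $M'$ is
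$$2^{1-k}\sum_{I\subseteq\{2,\dots,k\}}(-1)^{\sum_{i\in I}\varepsilon_i}\ \sum_{M'}\ \prod_{e\in M'}(-1)^{|\{i\in I\,\mid\, e\in Q_i\}|},$$
where $M'$ runs over the perfect matchings of the planar graph obtained from $K$ by deleting the faces matched by $M_1$. By Kasteleyn's theorem [10], the sum over the perfect matchings of a planar graph of the products of integer edge weights can be computed in polynomial time. This applies to each inner sum. ∎

**Corollary 3.3.** *If $G$ is planar and $G[W]$ has maximum degree at most three, one can decide in polynomial time whether* (1) *defines a facet of $P(G)$.*

**Proof.** Give $H$ the embedding inherited from $G$, and apply Theorem 3.2 with $k=1$. ∎

A node with at most one neighbour in $W$ is always admissible. For neighbours of degree two on one face there is an explicit answer.

**Corollary 3.4.** *Assume* (a) *and* (b). *Suppose that $u$ has at least two neighbours in $W$, all of degree two in $H$ and all on one face $C$. Draw $u$ inside $C$. Then $u$ is admissible if and only if exactly one of the faces containing $u$ is odd.*

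**Proof.** By (a), $C$ is odd and the edges of $H$ at the neighbours of $u$ belong to $K$. These neighbours cut $C$ into arcs, and each new face has the parity of its arc. The number of odd arcs is odd.

Suppose that only one arc is odd. Take a perfect matching $M$ of $K$ containing the first edge of that arc. The other arcs are even and contain no edge of $M$, so all neighbours of $u$ are on one side. Let $A$ be the other side.

Suppose now that at least three arcs are odd, and that $M$ and $A$ show $u$ to be admissible. Let $e$ be the unique edge of $M$ on $C$. Two odd arcs avoid $e$, and each of them has exactly one end in $A$. Such an end is covered by $M$ and has degree two, so it is an endnode of $e$. If the two ends coincide, then $e$ lies in one of the two arcs. If they differ, then $e$ has both endnodes in $N(u)\cap A$. Both cases are impossible. ∎

### 3.2. Path-cycles

A *path-cycle of order $p$* [7] consists of a chain of odd holes $C_1,\dots,C_p$, in which consecutive holes share a path, together with a further path from $C_1$ to $C_p$. It is a 2-connected plane graph of maximum degree three with faces $C_1,\dots,C_p,C',C''$. The *path-cycle inequality*
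$$x(W)\le|W|-(p/2+1) \tag{2}$$
is defined when $C'$ and $C''$ are odd, which forces $p$ to be even.

The graph $\bar K$ is then the path $C_1\cdots C_p$ together with two adjacent nodes $C',C''$ joined to every node of this path. Each edge of $\bar K$ corresponds to one *branch* of $H$, that is, a path between nodes of degree three whose internal nodes have degree two.

**Theorem 3.5.** *Let $H$ be an induced path-cycle of an arbitrary graph $G$, with all faces odd. Then* (2) *defines a facet of $P(G)$ if and only if every node of $V\setminus W$ is admissible. This can be tested in polynomial time.*

**Proof.** Delete two nodes of $\bar K$, and suppose that $j$ of the nodes $C',C''$ remain. The path $C_1\cdots C_p$ has lost $j$ nodes and falls into at most $j+1$ subpaths. The number of subpaths with an odd number of nodes has the parity of $j$, and so is at most $j$. Match an end of each such subpath to $C'$ or $C''$, and match $C'$ with $C''$ if both remain unused. This extends to a perfect matching. Thus $K$ is bicritical, and the first statement follows from Corollary 3.1 and Theorem 2.7.

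A perfect matching of $\bar K$ is determined by the partners of $C'$ and $C''$, so there are $O(p^2)$ of them. A perfect matching of $K$ is obtained by choosing one of these, and then one edge in each of the corresponding branches. These branches are node disjoint. Moving the chosen edge within a branch changes the side of internal nodes of that branch only.

Hence, for each perfect matching of $\bar K$ and each of the two choices of $A$, it suffices to check two things. First, $N(u)\cap A$ has no node outside the chosen branches. Second, each chosen branch $Q$ has an edge $e$ such that, when $e$ is used in $M$, the set $N(u)\cap A\cap V(Q)$ is empty or is a single endnode of $e$. The branches are tested independently, so this takes polynomial time. ∎

Under the assumptions of [7, Theorem 2.7], an outside node has at most three neighbours in $W$. They have degree two in $H$ and lie on one face. By Corollary 3.4, (2) then fails to define a facet exactly when some outside node has three neighbours in $W$ and lies on three odd faces. This is the criterion of [7].

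### 3.3. Applications and examples

**Example 1.** Take a 4-connected plane triangulation with an even number of nodes. Any two of its nodes are joined by a Hamiltonian path [14], so it is bicritical. Its dual is a cubic graph whose set $T'$ of even faces has even size. Subdividing once the edges of a $T'$-join makes all faces odd. By Corollary 3.1, the resulting graph is facet inducing. The dodecahedron needs no subdivision and gives the facet $x(W)\le14$.

**Example 2.** A facet inducing graph may have even faces. The chamfered cube is a cubic plane graph with 32 nodes, six pairwise disjoint quadrilateral faces and twelve hexagonal faces. The adjacency graph of the hexagons is the cuboctahedron. Subdivide once the six edges of a perfect matching of the cuboctahedron.

Then (a) holds and $\bar K$ is the cuboctahedron. This graph is planar and 4-connected, hence a brick by [14]. Its eight triangles are marked and cover all its edges, so (c) holds. Thus $x(W)\le32$ defines a facet for this graph on 38 nodes, although no edge of a quadrilateral is critical.

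**Example 3.** Condition (c) does not follow from (a) and (b). The graph of the three-dimensional associahedron is cubic, with 14 nodes, six pentagons and three pairwise disjoint quadrilaterals. Here $\bar K$ is the triangular prism, a brick with two disjoint marked triangles. So $\kappa=2$, and $x(W)\le11$ defines a face of dimension 12.

## 4. Separation

We now let $G$ be arbitrary and describe one relaxation that implies all the rank inequalities considered above. Introduce a variable $t(e,f)=t(f,e)$ for each pair of distinct edges with a common endnode, and put $t(e,e)=0$. Let $Q(G)$ be the set of $x\in[0,1]^V$ for which some $t$ satisfies
$$0\le t(e,f)\le1-x(v) \quad\text{for all distinct } e,f\in\delta(v),\ v\in V, \tag{3}$$
$$t(e,f)+t(f,g)+t(e,g)\le2(1-x(v)) \quad\text{for all distinct } e,f,g\in\delta(v),\ v\in V, \tag{4}$$
$$\sum_{i=1}^{l}t(e_i,e_{i+1})\ge1 \quad\text{for all closed walks } e_1,\dots,e_l \text{ with } l \text{ odd}, \tag{5}$$
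where $e_{l+1}=e_1$.

We use the fact that planar graphs are *weakly bipartite* [2]. This means that, for nonnegative edge weights $w$, the minimum of $wz$ subject to $z\ge0$ and $z(C)\ge1$ for all odd cycles $C$ is attained by a 0–1 vector.

**Theorem 4.1.** *For every graph $G$:*

(i) *$P(G)\subseteq Q(G)$.*

(ii) *The separation problem for $Q(G)$ can be solved in polynomial time.*

(iii) *Let $H=(W,F)$ be a planar subgraph of $G$ of maximum degree at most three, not necessarily induced. Then every point of $Q(G)$ satisfies every inequality valid for $P(H)$.*

**Proof.** (i) Let $G[B]$ have the bipartition $B_1,B_2$. Orient the edges of $G$ so that the nodes of $B_1$ are sources and those of $B_2$ are sinks. Put $t(e,f)=1$ if one of $e,f$ enters their common endnode and the other leaves it, and put $t(e,f)=0$ otherwise. Then $(x^B,t)$ satisfies (3) and (4). If all terms of the sum in (5) vanish for a closed walk, then its edges are traversed alternately forwards and backwards, so its length is even. Hence (5) holds.

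(ii) We adapt the shortest path method for odd cycles of [8]. Form a digraph with nodes $(u,v,\varepsilon)$, where $(u,v)$ is an ordered pair of adjacent nodes of $G$ and $\varepsilon\in\{0,1\}$. For all edges $uv$ and $vw$, add an arc of length $t(uv,vw)$ from $(u,v,\varepsilon)$ to $(v,w,1-\varepsilon)$.

Constraints (5) say that, for each $(u,v)$, every path from $(u,v,0)$ to $(u,v,1)$ has length at least one. This holds if and only if, for each $(u,v)$, there is a node potential that increases along each arc by at most its length and increases by at least one from $(u,v,0)$ to $(u,v,1)$. So $Q(G)$ is the projection of a linear system of polynomial size. Linear programming either shows that a given point is in $Q(G)$ or gives, by Farkas' lemma, a separating inequality.

(iii) Let $(x,t)$ satisfy (3)–(5) with $x\in[0,1]^V$, and put $y=\mathbf 1-x$. For each $v\in W$ we choose numbers $s(v,e)\ge0$, indexed by the edges of $H$ at $v$, such that
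$$s(v,e)+s(v,f)\ge t(e,f)\ \text{ for } e\ne f,\qquad \sum_e s(v,e)\le y(v).$$
If $v$ has degree at most two in $H$, this is possible by (3). Otherwise let $e,f,g$ be its edges, with $t(f,g)$ the largest of the three values.

*Case 1: $t(f,g)\le t(e,f)+t(e,g)$.* Put $s(v,e)=\frac12\bigl(t(e,f)+t(e,g)-t(f,g)\bigr)$, and define $s(v,f)$ and $s(v,g)$ symmetrically. The sum is at most $y(v)$ by (4).

*Case 2: $t(f,g)>t(e,f)+t(e,g)$.* Put $s(v,e)=0$, $s(v,f)=t(e,f)$ and $s(v,g)=t(f,g)-t(e,f)$. The sum is $t(f,g)$, which is at most $y(v)$ by (3).

Now set $z(uv)=s(u,uv)+s(v,uv)$ for $uv\in F$. By (5), $z(C)\ge1$ for every odd cycle $C$ of $H$. Given $c\in\mathbb R^W_+$, we pass from nodes to edges, in the spirit of [1, 5], by setting $w(uv)=\min\{c(u),c(v)\}$. Then
$$\sum_{v\in W}c(v)y(v)\ \ge\ \sum_{v\in W}\sum_e c(v)s(v,e)\ \ge\ wz\ \ge\ w(J)$$
for some edge set $J$ meeting all odd cycles of $H$, since $H$ is weakly bipartite.

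Choosing an endnode of smaller weight in each edge of $J$ gives a transversal $S$ of $H$ with $c(S)\le w(J)$. Therefore $\sum_{v\in W}c(v)x(v)\le c(W\setminus S)$. So the restriction of $x$ to $W$ satisfies all valid inequalities for $P(H)$ with nonnegative coefficients. Since $P(H)$ is down-monotone in $\mathbb R^W_+$, these inequalities and nonnegativity describe it. ∎

Consequently, whenever a point violates a path-cycle inequality, or any facet defining inequality of Theorem 2.7, a violated valid inequality for $P(G)$ can be found in polynomial time. The inequality found need not be a rank inequality. The proof of (iii) applies unchanged to all weakly bipartite subgraphs of maximum degree at most three.

## 5. Concluding remarks

We have characterized the rank facets of $P(G)$ whose support is planar with maximum degree at most three, and have given a polynomially separable relaxation that satisfies all of them. If planarity is dropped, or if degree four is allowed, computing the right-hand side of (1) is already NP-hard [5].

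Two questions remain open here. We have shown that condition (d) can be tested in polynomial time for path-cycle inequalities, and when the neighbours of each outside node lie on a bounded number of faces, but we do not know its complexity in general. Also, Theorem 2.7 does not cover facets whose nonzero coefficients are unequal. It would be interesting to describe those for planar graphs of maximum degree three.
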